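\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Ypred}{\widehat{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\vcentcolon=}

\title{\textbf{The Cost of Fair Regression from a Histogram}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regressor satisfies statistical parity if its predictions have the same distribution in two demographic groups. Zhao (2021) showed that the $\ell_p$ errors of such a regressor on the two groups add up to at least the Wasserstein distance between the groups' target distributions. That proof quotes the triangle inequality for the Wasserstein distance, which is equivalent to the theorem and is usually proved by disintegrating measures. We prove the theorem in one paragraph from the definitions, by pairing individuals whose predictions fall in the same bin of a histogram. The only tools are the law of total probability and Minkowski's inequality. The proof covers every $p\geq 1$, needs no assumption on densities or moments, and adapts to approximate fairness.
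\end{abstract}

\section{Introduction}
A lender or an admissions office may be required to produce scores whose distribution does not depend on a protected attribute. If the quantity being predicted does depend on that attribute, the requirement costs accuracy. \citet{zhao2022inherent} measured this cost in classification, and \citet{chzhen2020fair} and \citet{le2020projection} did so in regression with squared loss. The main theorem of \citet[Theorem 3.1]{zhao2021costs} treats all $\ell_p$ losses: the two group errors of a fair regressor sum to at least the Wasserstein distance $W_p$ between the two target distributions.

Zhao's deduction is brief because it quotes the triangle inequality for $W_p$. As we shall see, that inequality is in turn an immediate consequence of the theorem, so it carries the whole difficulty. Its known proofs rely on the disintegration theorem, on the structure of optimal couplings, on Kantorovich duality, or on a reduction to discrete measures followed by a passage back.

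In this paper we give a complete proof that has none of these steps. Informally, it reads:
\begin{quote}
\itshape
Under statistical parity, both groups have the same histogram of predictions, so their members can be paired at random within each bin. The targets of two partners differ by at most their two errors plus the width of the bin, and the width is ours to choose.
\end{quote}
Discretization and conditionally independent couplings are classical devices, and the closest earlier arguments are those of \citet{clement2008elementary} and \citet[Lemma 6.5]{janson2013graphons}. The saving here comes from using the bins only to choose partners. No distribution is replaced by an approximation, so nothing has to be transferred back. The full proof is in Appendix~\ref{app:main}, and Section~\ref{sec:related} compares it with the earlier ones.

\section{Preliminaries}
\paragraph{Notation}
We follow the notation of \citet{zhao2021costs}. Let $\mu$ be the joint distribution of an input $X\in\RR^d$, a protected attribute $A\in\{0,1\}$ and a target $Y\in\RR$. Both groups have positive probability, and $\mu_a\defeq\mu(\cdot\mid A=a)$. A predictor is $\Ypred=h(X)$ for a measurable $h:\RR^d\to\RR$. The distributions of $Y$ and $\Ypred$ under $\mu_a$ are written $Y_\sharp\mu_a$ and $h_\sharp\mu_a$. We do not need Zhao's standing assumptions of bounded targets and bounded densities.

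\paragraph{Fairness Definition}
We use a single notion of fairness.
\begin{definition}[Statistical Parity]
The predictor $\Ypred$ satisfies \emph{statistical parity} when $\Ypred$ and $A$ are independent, that is, when $h_\sharp\mu_0=h_\sharp\mu_1$.
\end{definition}

\paragraph{Fair Regression}
For $p\geq1$ and a real random variable $V$, let $\|V\|_p\defeq(\Exp|V|^p)^{1/p}\in[0,\infty]$. Minkowski's inequality says that $\|V+V'\|_p\leq\|V\|_p+\|V'\|_p$, and it remains true when a term is infinite. The $\ell_p$ error on group $a$ is
\[
\eps_{p,\mu_a}(\Ypred)\defeq\big(\Exp_{\mu_a}|\Ypred-Y|^p\big)^{1/p}.
\]

\paragraph{Wasserstein Distance}
A \emph{coupling} of two distributions $\nu_0,\nu_1$ on $\RR$ is a pair of random variables $(V_0,V_1)$ on a common probability space with $V_a\sim\nu_a$. The Wasserstein distance is
\begin{equation}
\label{equ:w}
W_p(\nu_0,\nu_1)\defeq\inf\big\{\|V_0-V_1\|_p : (V_0,V_1)\text{ is a coupling of }\nu_0,\nu_1\big\}\in[0,\infty].
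\end{equation}
We assume nothing about $W_p$ beyond this definition.

\section{Main Results}
By~\eqref{equ:w}, every way of pairing the members of one group with those of the other gives an upper bound on $W_p(Y_\sharp\mu_0,Y_\sharp\mu_1)$. The problem therefore comes down to one question:
\begin{quote}
\itshape
How can a fair predictor be used to pair individuals who have similar targets?
\end{quote}

\paragraph{A Simple Example}
For the most basic fair predictor, pairing at random is enough.
\begin{example}[Constant predictor]
\label{exp:constant}
Let $\Ypred\equiv c$, and draw $Y_0\sim Y_\sharp\mu_0$ and $Y_1\sim Y_\sharp\mu_1$ independently. Then
\[
W_p(Y_\sharp\mu_0,Y_\sharp\mu_1)\leq\|Y_0-Y_1\|_p\leq\|Y_0-c\|_p+\|c-Y_1\|_p=\eps_{p,\mu_0}(\Ypred)+\eps_{p,\mu_1}(\Ypred).
\]
If $Y=A$ and $0\leq c\leq1$, both ends equal $1$, so equality can occur.
\end{example}

\subsection{The Cost of Statistical Parity}
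Every predictor is nearly constant on a narrow bin of its own histogram. This is why Example~\ref{exp:constant} extends to the general case.

\begin{restatable}[Zhao, 2021]{theorem}{mainbound}
\label{thm:main}
For every predictor $\Ypred=h(X)$ that satisfies statistical parity and every $p\geq1$,
\[
\eps_{p,\mu_0}(\Ypred)+\eps_{p,\mu_1}(\Ypred)\geq W_p(Y_\sharp\mu_0,Y_\sharp\mu_1).
\]
\end{restatable}

Figure~\ref{fig:proof} shows the argument, and Appendix~\ref{app:main} writes it out.

\begin{figure}[ht]
\[
Y_0\;\xleftrightarrow{\ \text{error on group }0\ }\;
\underbrace{\boxed{\ \Ypred_0\qquad\Ypred_1\ }}_{\text{one bin of width }\delta}
\;\xleftrightarrow{\ \text{error on group }1\ }\;Y_1
\]
\caption{Draw a bin from the common histogram, and then one member of each group from that bin. The three gaps have $L^p$ norms at most $\eps_{p,\mu_0}(\Ypred)$, $\delta$ and $\eps_{p,\mu_1}(\Ypred)$.}
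\label{fig:proof}
\end{figure}

\paragraph{Remark}
The proof never uses that $\Ypred$ is a function of $X$. If $\mu$ is taken to be the joint distribution of $(\Ypred,A,Y)$, it applies unchanged to predictors that are randomized or have access to $A$. It also applies to $p=\infty$, with essential suprema. Parity is used only to equate the two histograms. If they agree for just one bin width $\delta$, the bound still holds with an additive loss of $\delta$.

\medskip
The original proof derives Theorem~\ref{thm:main} from the triangle inequality for $W_p$. The reverse derivation is just as quick, which is why a comparison of proofs must count the work behind that inequality.

\begin{restatable}{corollary}{trianglebound}
\label{cor:triangle}
For all distributions $\nu_0,\nu,\nu_1$ on $\RR$ and every $p\geq1$,
\[
W_p(\nu_0,\nu_1)\leq W_p(\nu_0,\nu)+W_p(\nu,\nu_1).
\]
\end{restatable}

\subsection{Extension to Approximate Fairness}
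When the histograms differ, some partners must come from different bins. Any coupling of the two prediction distributions tells us how often to use each pair of bins, and the rest of the argument is unchanged.

\begin{restatable}{proposition}{approxbound}
\label{prop:approx}
For every predictor $\Ypred=h(X)$ and every $p\geq1$,
\[
\eps_{p,\mu_0}(\Ypred)+\eps_{p,\mu_1}(\Ypred)+W_p(h_\sharp\mu_0,h_\sharp\mu_1)\geq W_p(Y_\sharp\mu_0,Y_\sharp\mu_1).
\]
\end{restatable}

\paragraph{Remark}
This inequality is known. It is what the argument of \citet{zhao2021costs} gives before parity is imposed, and \citet{chi2021understanding} used a version with $W_1$. We include it to show that the direct method reaches as far as the original one. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}
\paragraph{Tradeoff between Fairness and Accuracy}
\citet{zhao2022inherent}, \citet{chi2021understanding} and \citet{zhao2021costs} obtain their lower bounds from the triangle inequality for total variation, $W_1$ and $W_p$, respectively. \citet{chzhen2020fair} and \citet{le2020projection} express the optimal squared error as a Wasserstein barycenter problem when the regressor can see $A$. Later work treats regressors that cannot see $A$ \citep{divol2024demographic} and approximate parity \citep{wang2026fair}. These last four papers characterize optimal predictors, which we do not attempt.

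\paragraph{Proofs of the Triangle Inequality}
Each proof of the triangle inequality completes Zhao's argument to a full proof of Theorem~\ref{thm:main}. Table~\ref{tab:routes} lists the routes known to us and what each has to establish.

\begin{table}[ht]
\centering
\small
\caption{What a full proof of Theorem~\ref{thm:main} needs besides Minkowski's inequality or a similar convexity bound.}
\label{tab:routes}
\begin{tabular}{p{0.44\linewidth}p{0.48\linewidth}}
\toprule
Route & Ingredients\\
\midrule
Gluing \citep[Lemma 7.6]{villani2003topics} & Disintegration theorem, then the gluing lemma\\
Quantiles \citep[Chapter 2]{santambrogio2015optimal} & Optimality of the monotone coupling\\
Maps \citep[Chapter 5]{santambrogio2015optimal} & Existence of optimal maps, then smoothing\\
Duality \citep{golse2024duality} & Kantorovich duality and optimal potentials\\
Discretization \citep{clement2008elementary} & Countable case, then transfer of couplings between the discrete and the original measures\\
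\midrule
This paper & Law of total probability\\
\bottomrule
\end{tabular}
\end{table}

In our language, the gluing lemma pairs individuals whose predictions are exactly equal. For a continuous predictor this means conditioning on events of probability zero, which is where disintegration enters. For discrete distributions gluing is an explicit formula \citep[Lemma 4.1]{peyre2025optimal}, and our coupling~\eqref{equ:pair} is that formula with the bin index as the shared variable.

The idea of avoiding disintegration by discretizing is not ours. \citet{clement2008elementary} use it for $W_p$ on separable metric spaces. \citet[Lemma 6.5]{janson2013graphons} uses it for the cut metric on graphons, by treating step functions first. Both solve a discrete problem and then return to the original one through approximation lemmas. In our proof only the prediction is binned, and the coupling has exactly the required marginals for every bin width. There is thus no separate discrete case and no approximation lemma, and the only limit is taken in an inequality between numbers.

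\section{Conclusion}
The Wasserstein lower bound for fair regression follows from one explicit coupling and Minkowski's inequality. The coupling also explains the bound. A fair predictor gives almost the same score to paired members of the two groups, so any larger gap between their targets must appear as error for one of them.

\appendix
\section{Missing Proofs}
Each result is repeated before its proof.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\mainbound*
\begin{proof}
Fix $\delta>0$ and let $B_k\defeq\{k\delta\leq\Ypred<(k+1)\delta\}$ for $k\in\mathbb{Z}$. By parity, $\mu_0(B_k)$ and $\mu_1(B_k)$ have a common value $w_k$. Draw a pair of individuals from
\begin{equation}
\label{equ:pair}
\sum_{k:\,w_k>0}w_k\;\mu_0(\cdot\mid B_k)\otimes\mu_1(\cdot\mid B_k),
\end{equation}
and call their targets $Y_0,Y_1$ and their predictions $\Ypred_0,\Ypred_1$. By the law of total probability, individual $a$ has distribution $\sum_k w_k\,\mu_a(\cdot\mid B_k)=\mu_a$. The two share a bin, so $|\Ypred_0-\Ypred_1|<\delta$ almost surely. By~\eqref{equ:w} and Minkowski's inequality,
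\begin{align}
W_p(Y_\sharp\mu_0,Y_\sharp\mu_1)\leq\|Y_0-Y_1\|_p
&\leq\|Y_0-\Ypred_0\|_p+\|\Ypred_0-\Ypred_1\|_p+\|\Ypred_1-Y_1\|_p\label{equ:chain}\\
&\leq\eps_{p,\mu_0}(\Ypred)+\delta+\eps_{p,\mu_1}(\Ypred).\nonumber
\end{align}
Now let $\delta\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:triangle}}
\trianglebound*
\begin{proof}
Let $A$ be a fair coin and, given $A=a$, let $(X,Y)$ be any coupling of $\nu$ and $\nu_a$. The predictor $\Ypred=X$ satisfies statistical parity, so Theorem~\ref{thm:main} gives
\[
W_p(\nu_0,\nu_1)\leq\big(\Exp_{\mu_0}|X-Y|^p\big)^{1/p}+\big(\Exp_{\mu_1}|X-Y|^p\big)^{1/p}.
\]
Take the infimum over each of the two couplings.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}
\approxbound*
\begin{proof}
Let $(U_0,U_1)$ be any coupling of $h_\sharp\mu_0$ and $h_\sharp\mu_1$. Take $\delta$ and $B_k$ as in Appendix~\ref{app:main}, and put
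\[
q(u)\defeq\delta\lfloor u/\delta\rfloor,\qquad w_{jk}\defeq\Pr\big(q(U_0)=j\delta,\ q(U_1)=k\delta\big).
\]
Then $\sum_k w_{jk}=\mu_0(B_j)$ and $\sum_j w_{jk}=\mu_1(B_k)$. Hence the distribution
\[
\sum_{j,k:\,w_{jk}>0}w_{jk}\;\mu_0(\cdot\mid B_j)\otimes\mu_1(\cdot\mid B_k)
\]
is well defined and has marginals $\mu_0$ and $\mu_1$. A pair drawn from it satisfies~\eqref{equ:chain}, and the first and last terms on the right are again the group errors.

For the middle term, note that $(q(\Ypred_0),q(\Ypred_1))$ has the same distribution as $(q(U_0),q(U_1))$. Also, $u-v$ and $q(u)-q(v)$ differ by less than $\delta$ for all real $u,v$. Therefore
\[
\|\Ypred_0-\Ypred_1\|_p\leq\|q(U_0)-q(U_1)\|_p+\delta\leq\|U_0-U_1\|_p+2\delta.
\]
Insert this into~\eqref{equ:chain}, let $\delta\to0$, and take the infimum over $(U_0,U_1)$.
\end{proof}

\end{document}
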